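# Causality and Complete Test Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal diagram predicts that certain perturbations leave certain measurements unchanged. Zhang, Luo, Bielicke, Jun, and Chlipala turned such predictions into sound test oracles. Their completeness result quantifies over all possible worlds, whereas an experiment takes place in only one. We prove completeness for that one unknown world. Suppose an oracle that compares two runs detects each single spurious dependence with probability at least $1/\tau$. Then any world that it rejects with probability $\rho$ agrees with a model of the diagram, on all variables at once, outside a set of runs of probability $e^{18\tau}\rho$. The bound does not involve the number of variables, the in-degree, the value domains, or the laws of the independent inputs. It yields a classification: a family of diagrams can be falsified with a bounded number of runs exactly when a linear-programming parameter of its graphs is bounded. We also show that no adaptive experiment avoids the exponential loss.

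## 1 Introduction

A failed test proves that a program is wrong, but a passed test usually proves very little. Scientists face the same asymmetry. One experiment can refute a theory of how the world works, and it is much harder to say what has been learned when the theory survives.

Zhang et al. [27] recently made the first half of this picture precise for causal diagrams. They showed that $d$-separation is equivalent to a deterministic property resembling noninterference, and they derived *test oracles* from it. The experimenter perturbs some quantities, holds others fixed, and rejects the diagram if a protected measurement moves. These oracles are sound. In their Section 4.2, the authors also ask for *completeness*, meaning that a wrong diagram should be exposed by some experiment. They explain that their theorem does not supply it for a single realized world.

For a concrete case, take a simulator of a cell with twenty thousand genes, each with its own random seed, and a diagram saying which genes regulate which. We rerun the simulator with some seeds and expression levels changed, and we check every gene that the diagram says should be unaffected. Suppose the check almost never fails. It is easy to conclude that each gene, taken alone, usually obeys the diagram. But small errors at twenty thousand genes could add up, so that no model of the diagram explains even a modest fraction of complete runs. We want to exclude this possibility with a number of runs that does not grow with the system.

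Two ideas from computer science guide the answer.

1. *Mutation testing* judges a test suite by the simple faults that it catches. It rests on an empirical hypothesis, the *coupling effect* [5], that a suite sensitive to simple faults also catches complicated ones. The simplest fault in a diagram is one missing edge. We prove the coupling effect for such faults and find its worst-case cost.
2. *Agreement testing* asks when locally consistent pieces come from one global object. The theorems of Dinur and Steurer [11] and of Dinur, Filmus, and Harsha [8] avoid the accumulation of errors described above when each output reads boundedly many inputs. We remove that restriction and allow any rule for choosing the perturbed inputs.

Together these give a characterization of the diagrams that a bounded experiment can falsify. The class includes sparse diagrams, fully connected layered networks of any width and depth, and the Boolean lattice. For sparse diagrams over a finite domain, a bounded number of deterministic checks also certifies all the probabilistic independences of the diagram at once, up to small error. Experiments with fresh noise in every run need exponentially many runs for that task.

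We first review the background, then state the main theorems and examine their consequences. The two directions of the characterization are proved afterward.

## 2 Background

### 2.1 Semantic Separation and Its Test Oracles

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite DAG. Following [27], a *graph function* $f$ computes each node $v$ from the values of its parents $\mathsf{Pa}(v)$ and an unobserved term $U(v)$. We write $f_U$ for the resulting values. For $Z\subseteq\mathcal V$, the *unblocked ancestors* $\mathsf{Anc}^*_Z(v)$ are $v$ and all nodes having a directed path to $v$ on which every node other than $v$ lies outside $Z$.

Definition 3.3 of [27] describes sequences $U_0,\dots,U_\ell$ that change a node $u$ through its unblocked ancestors and then repair the values of $Z$. Its conditions refer to node values only under $U_0$, $U_1$, and $U_\ell$.

**Theorem 2.1** ([27, Theorem 3.7]). *Over a domain with at least two values, distinct nodes $u,v\notin Z$ are $d$-separated given $Z$ if and only if $f_{U_0}(v)=f_{U_\ell}(v)$ for every graph function and every such sequence.*

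Observing a change in $v$ therefore falsifies $\mathcal G$. The theorem says nothing about the worlds that disobey $\mathcal G$, and these are the worlds that completeness concerns.

### 2.2 Two Inequalities for Product Spaces

Consider a product of probability spaces indexed by a finite set $R$. For $T\subseteq R$, let $M_Th$ be the function obtained by averaging $h$ over the coordinates in $T$. Let $\tau\ge1$, and let nonnegative weights $\nu(T)$ satisfy

$$\sum_{T\subseteq R}\nu(T)\le1,\qquad \sum_{T\ni i}\nu(T)\ge\frac1\tau\quad\text{for all }i\in R.\tag{2.1}$$

Logarithms are natural, $\log^+=\max\{\log,0\}$, and a product with a zero factor is zero. Write $\operatorname{Ent}h=\mathbb E[h\log(h/\mathbb Eh)]$.

**Lemma 2.2** (Shearer's inequality [4, 21]). *Under (2.1), every bounded $h\ge0$ satisfies*
$$\operatorname{Ent}h\le\tau\sum_T\nu(T)\,\mathbb E\Big[h\log\frac h{M_Th}\Big].$$

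**Lemma 2.3** (Reverse hypercontractivity, after [22]). *Under (2.1), let $L=\sum_T\nu(T)(M_T-\mathrm{Id})$ and $t=\tau\log4$. Every event $C$ of probability at least $1/2$ satisfies*
$$\mathbb E\big[1/(e^{tL}\mathbf 1_C)\big]\le4.$$

Both lemmas are known. Appendix A proves them in the forms stated here.

## 3 A New Characterization of Falsifiable Diagrams

### 3.1 Black-Box Semantics

To discuss a wrong diagram, we need a notion of world that does not presuppose the diagram.

**Definition 3.1.** A **policy** $\mathcal P$ consists of a finite set $I$ of inputs, a finite set $V$ of outputs, and a permitted set $S_v\subseteq I$ for each $v\in V$. Put $R_v=I\setminus S_v$. A pair $(v,i)$ with $i\in R_v$ is **forbidden**. We assume there is at least one forbidden pair.

Each input ranges over an arbitrary probability space, and $(\Omega,\mu)$ is the product of these spaces. A **world** is a measurable map $F:\Omega\to\mathbb R^V$, and one evaluation of $F$ is a **run**. A world is **compliant** if each $F_v$ depends only on the inputs in $S_v$. We set
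$$\operatorname{dist}(F)=\inf_{g\text{ compliant}}\mu\{\omega: F_v(\omega)\ne g_v(\omega)\text{ for some }v\}.$$

Real outputs lose no generality, since every standard Borel space embeds measurably in $\mathbb R$. A run counts as unexplained if even one output is wrong.

A diagram $\mathcal G$ yields a policy for each $Z\subseteq\mathcal V$. The inputs are the terms $U(a)$ for $a\in\mathcal V$ and values $A(z)$ for $z\in Z$. The outputs are the measured values of the nodes. Each $z\in Z$ is measured and then overwritten by $A(z)$ before its children read it. This is repair by direct intervention, as in the courseload example of [27], and it is the node splitting of Richardson and Robins [25]. If the world obeys $\mathcal G$, induction in topological order shows that the measured value of $v$ depends only on
$$S_v=\{U(a):a\in\mathsf{Anc}^*_Z(v)\}\ \cup\ \{A(z): z\in Z\text{ is a parent of a node in }\mathsf{Anc}^*_Z(v)\}.$$

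The case $Z=\mathcal V$ is the **full policy** of $\mathcal G$. Here $S_v$ consists of $U(v)$ and the values written to $\mathsf{Pa}(v)$, so the compliant worlds are exactly the measurable graph functions. Other worlds may have extra edges, hidden confounding, or feedback.

### 3.2 Defining Paired Oracles and Their Scores

**Definition 3.2.** A **paired oracle** is a probability distribution $\nu$ on subsets of $I$. It performs three steps.

1. *Baseline.* Draw $\omega\sim\mu$ and measure $F(\omega)$.
2. *Perturbation.* Draw $T\sim\nu$. Obtain $\omega'$ by independently redrawing the inputs in $T$, and measure $F(\omega')$.
3. *Comparison.* Call $v$ **watched** if $T\subseteq R_v$. Reject if some watched output has changed.

Its rejection probability is $\operatorname{rej}_\nu(F)$.

For example, take the full policy of $a\to b\to c$. Redrawing $U(a)$ and $A(a)$ while keeping $A(b)$ checks that $a$ is separated from $c$ given $b$. The oracle never reads an unobserved term. It only keeps the term or redraws it.

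A compliant world is never rejected. More generally, $\operatorname{rej}_\nu(F)\le2\operatorname{dist}(F)$, because both runs have law $\mu$.

The simplest noncompliant world copies one forbidden input $i$ to one output $v$ and has constant outputs elsewhere. It can be caught only when $i$ is redrawn and $v$ is watched.

**Definition 3.3.** The **score** of $\nu$ is the minimum of $\nu\{T:i\in T\subseteq R_v\}$ over forbidden pairs $(v,i)$. The **cover number** $\tau(\mathcal P)$ is the reciprocal of the largest possible score. For the full policy of a diagram, we write $\tau(\mathcal G)$.

The cover number is the value of a finite linear program and lies between $1$ and $|I|$. In communication complexity it is called the fractional rectangle cover number of the set of forbidden pairs [18].

We compare paired oracles with arbitrary experiments.

**Definition 3.4.** An **$\varepsilon$-tester** is a randomized procedure that knows $\mathcal P$ and $\mu$, chooses inputs adaptively, and sees all outputs. It must accept every compliant world with probability at least $2/3$. It must reject every world with $\operatorname{dist}(F)\ge\varepsilon$ with probability at least $2/3$. Let $Q(\mathcal P,\varepsilon)$ be the least number of runs that suffices for every choice of input spaces. A family of policies is **boundedly falsifiable** if, for each $\varepsilon>0$, this number is bounded over the family.

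### 3.3 Falsifiability $\Longleftrightarrow$ Edge Coverage

Our central result says that an oracle's performance on single faults controls its performance on every world.

**Theorem 3.5** (Completeness). *Let $\nu$ be any paired oracle with score at least $1/\tau$. For every world $F$, there is a compliant world $g$ with*
$$\mu\{F\ne g\}\le e^{18\tau}\operatorname{rej}_\nu(F).$$
*One may take $g_v$ to be the least conditional median of $F_v$ given the inputs in $S_v$.*

**Theorem 3.6** (Classification). *For every policy $\mathcal P$ and $0<\varepsilon\le1/2$,*
$$\sqrt{2\tau(\mathcal P)/3}\ \le\ Q(\mathcal P,\varepsilon)\ \le\ 2\big\lceil 2e^{18\tau(\mathcal P)}/\varepsilon\big\rceil.$$
*Hence a family of policies, and in particular a family of causal diagrams, is boundedly falsifiable if and only if its cover numbers are bounded.*

The exponential cannot be removed, even by replacing paired oracles with other experiments.

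**Theorem 3.7** (Sharpness). *There is $c>0$ such that, for every sufficiently large $d$, some diagram with in-degree at most $d$ and $\tau(\mathcal G)\le e(d+2)$ requires $2^{cd}$ runs of every $0.99$-tester for its full policy. This holds with uniform Boolean inputs, even if the world is promised to be a Boolean graph function of some DAG.*

Section 5 proves the lower bounds. Section 6 proves Theorem 3.5 and the upper bound. We first look at what the theorems provide.

## 4 Advantages of the Characterization

### 4.1 Special Cases of the Theorem

Proving an oracle complete now requires only a calculation on the graph.

**Corollary 4.1.** *The first three families below are boundedly falsifiable, and the fourth is not.*

1. *Diagrams with in-degree at most $d$ have $\tau\le e(d+2)$.*
2. *Layered diagrams in which each node's parents are the entire preceding layer have $\tau\le8$.*
3. *The diagrams whose nodes are the subsets of $[m]$, with an edge $v\setminus\{k\}\to v$ for each $k\in v$, have $\tau\le44$.*
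4. *The complete DAG on $n$ nodes has $\tau\ge n$.*

*Proof.* For (1), redraw each input independently with probability $p=1/(d+2)$. Since $|S_v|\le d+1$, the score is at least $p(1-p)^{d+1}\ge p/e$.

For the next two parts, we combine oracles. Suppose the forbidden pairs fall into classes, and one oracle covers each pair in class $k$ with probability at least $1/\tau_k$. Mixing these oracles with weights proportional to $\tau_k$ gives $\tau\le\sum_k\tau_k$. In every diagram, a uniformly random set of unobserved terms covers each forbidden pair $(v,U(a))$ with probability $1/4$.

For (2), redraw $A$ on a uniformly random union of layers. This covers each remaining pair with probability at least $1/4$.

For (3), the same oracle, with layers given by cardinality, covers $(v,A(u))$ unless $|u|=|v|-1$. If $|u|=|v|-1$ and $u$ is not a parent of $v$, then $k=|u\triangle v|$ is odd and at least $3$. Assign the elements of $[m]$ independently and uniformly to three buckets. Label each node by the parities of its intersections with the buckets, and redraw $A$ on the nodes carrying one uniformly chosen label. The label of each parent differs from that of $v$ in one position. The label of $u$ differs in all three positions with probability $(1-3^{1-k})/4\ge2/9$. The pair is thus covered with probability at least $1/36$, so $\tau\le4+4+36$.

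For (4), a set $T$ covers $(v,A(v))$ only if $v$ is the earliest node with $A(v)\in T$. These $n$ events are disjoint. ∎

By (1) and Theorem 3.7, the worst-case cost of falsifying a diagram of in-degree $d$ is $2^{\Theta(d)}$ runs at fixed $\varepsilon\le1/2$. Families (2) and (3) have unbounded in-degree.

The cover number also measures the value of repair. The full policy of an $n$-node chain has $\tau\le3e$. With $Z=\emptyset$, the argument for (4) applied to the pairs $(v,U(v+1))$ gives $\tau\ge n-1$.

### 4.2 Probabilistic Guarantees from Deterministic Experiments

Zhang et al. hoped that their semantics would lead to probabilistic theorems about experiments. For $Z=\emptyset$, Theorem 3.5 is one such theorem. It places the joint law of the measurements within total variation distance $e^{18\tau}\operatorname{rej}_\nu(F)$ of a law in which sets of nodes with disjoint ancestries are independent.

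To obtain the conditional independences as well, suppose node values lie in a set of size $q$ and $\mathcal G$ has in-degree at most $d$. The unobserved terms may still have arbitrary laws. Use the full policy with uniform $A$. Let $X(U)$ be the values observed when nothing is overwritten. We assume only that $X$ is measurable.

Add one check. Draw $(U,A)$, measure both $X(U)$ and $F(U,A)$, and reject if, for some $v$, the values $A$ and $X(U)$ agree on $\mathsf{Pa}(v)$ while $F_v(U,A)\ne X_v(U)$. A world obeying $\mathcal G$ always passes. Let $\rho'$ be the rejection probability of this check.

**Corollary 4.2.** *If $\nu$ has score at least $1/\tau$, there is a graph function $f$ for $\mathcal G$ with*
$$\Pr[X(U)\ne f_U]\le\theta:=q^d\big(e^{18\tau}\operatorname{rej}_\nu(F)+\rho'\big).$$

*Proof.* Let $f$ be the compliant world from Theorem 3.5. Its least medians lie in the value set, so it is a graph function on that set. Suppose $X(U)\ne f_U$, and let $v$ be the first node in topological order at which they differ. Then $X_v\ne f_v(U(v),X_{\mathsf{Pa}(v)})$. With probability at least $q^{-d}$, the assignment $A$ agrees with $X$ on $\mathsf{Pa}(v)$. In that event, either $F(U,A)\ne f(U,A)$ or the added check rejects. ∎

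The law of $f_U$ satisfies every conditional independence given by $d$-separation [24], and the law of $X$ is within $\theta$ of it. Moreover, by Theorem 2.1, a perturb-and-repair experiment of [27] can falsify $\mathcal G$ only by visiting one fixed set of assignments of probability at most $\theta$.

The ability to reuse unobserved terms is essential here, as a standard birthday argument shows.

**Proposition 4.3.** *Suppose each run receives fresh, hidden unobserved terms. For the edgeless diagram on $n$ Boolean nodes, distinguishing worlds that obey the diagram from worlds whose law is $1/5$-far from every product law takes $\Omega(2^{n/6})$ runs, even with interventions on nodes.*

*Proof.* Let $U$ be uniform and $k=\lfloor n/3\rfloor$. Compare $X=U$ with $X=\psi(U(1),\dots,U(k))$ for a uniformly random $\psi:\{0,1\}^k\to\{0,1\}^n$. No node reads another node, so interventions do not help. The observations can be coupled until two runs draw the same $k$-bit prefix. In $Q$ runs, this has probability at most $Q^22^{-k}$.

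With probability $1-o(1)$, the values of $\psi$ at distinct arguments have Hamming distance at least $2$. Let $E$ be the event that two independent samples are distinct points of its image. Under the law of $X$, this event has probability $1-2^{-k}$. Under a product law, exchanging the first differing coordinate of the two samples is a measure-preserving involution that maps $E$ into its complement. There $E$ has probability at most $1/2$. The distance between the two laws is therefore at least $1/4-o(1)$. ∎

## 5 Forward Direction: Falsifiability Implies Edge Coverage

In this section, inputs are uniform bits and outputs lie in $\mathbb F_2$. We first show that a tester can do no better than search for two runs that contradict the policy. We then apply this fact to a single edge and to a more elaborate fault.

### 5.1 Hiding a Fault Behind Random Tables

Let $K$ be a uniformly random compliant world. Thus the $K_v$ are independent random truth tables on the sets $S_v$. Two inputs **conflict** under a world $\varphi$ if, for some $v$, they agree on $S_v$ but give different values of $\varphi_v$.

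**Lemma 5.1.** *Let $\varphi$ be a random world independent of $K$. A tester's acceptance probabilities on $K$ and $K+\varphi$ differ by at most the probability that two inputs it chooses while interacting with $K$ conflict under $\varphi$.*

*Proof.* Fix $\varphi$ and the tester's coins. Consider a transcript whose inputs have no conflict. Under either world, the transcript prescribes values for the same table entries of $K$. Two runs that consult the same entry of $K_v$ have the same value of $\varphi_v$. The prescriptions are therefore consistent in one case exactly when they are consistent in the other. Since the entries are independent and uniform, the transcript has the same probability in both cases. The total variation distance is at most the probability of the remaining transcripts. ∎

### 5.2 A Single Spurious Edge

*Proof of the lower bound in Theorem 3.6.* Fix a tester making $Q$ runs. For a forbidden pair $(v,i)$, set $\varphi_v(\omega)=\omega_i$ and set all other outputs of $\varphi$ to zero. Flipping input $i$ changes output $v$ of $K+\varphi$, but not of any compliant world. Hence $\operatorname{dist}(K+\varphi)\ge1/2$. By Lemma 5.1, the tester's runs on $K$ contain a conflict with probability at least $1/3$. In particular, $Q\ge2$.

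Run the tester on $K$, choose a uniformly random pair of its runs, and let $T$ be the set of inputs on which they differ. The law $\nu$ of $T$ does not depend on $(v,i)$. The chosen pair conflicts exactly when $i\in T\subseteq R_v$. Thus $\nu$ has score at least $1/\big(3\binom Q2\big)$, and $\tau(\mathcal P)\le3Q^2/2$. ∎

### 5.3 A Fault That Hides from Every Experiment

For Theorem 3.7, we build a world in which almost every input has a conflict, but conflicts between nearby inputs occur only in an exponentially rare region. Write $|w|$ for Hamming weight.

**Lemma 5.2.** *Let $\alpha=10^{-8}$. For all sufficiently large $m$ and $n=10^4m$, there is $H\in\mathbb F_2^{m\times n}$ such that:*

1. *$|Hw|\ge|w|$ whenever $|w|\le\alpha m$.*
2. *For every $s\in\mathbb F_2^m$ with $|s|\ge m/3$, at least $4m$ columns of $H$ have support contained in $\operatorname{supp}s$.*

The proof is in Appendix B.

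*Proof of Theorem 3.7.* Put $m=\lfloor d/10^4\rfloor$ and take $H$ as above.

**The diagram.** There are $n$ roots. For each $s\in\mathbb F_2^m$ and each $D\subseteq[n]$ of size $2m$, there is a block of $n$ further nodes whose parents are the roots outside $D$. The in-degree is at most $d$, and Corollary 4.1 bounds the cover number. Let $z\in\mathbb F_2^n$ be the values written to the roots.

**The fault.** Fix a constant $0<\eta<\alpha/8$ such that the binary entropy of $2\eta$, in bits, is at most $\alpha/8$. Call $s$ *balanced* if $\big||s|-m/2\big|\le\eta m$. Choose a uniform $b\in\mathbb F_2^m$ and put $\sigma(z)=Hz+b$. For each fixed $z$, Hoeffding's inequality gives
$$\Pr_b[\sigma(z)\text{ is unbalanced}]\le2e^{-2\eta^2m}.\tag{5.1}$$

Independently for each balanced $s$, let $D(s)$ be a uniformly random set of $2m$ columns among those supported in $\operatorname{supp}s$. By Lemma 5.2(2), every fixed $T\subseteq[n]$ satisfies
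$$\Pr[T\subseteq D(s)]\le2^{-|T|}.\tag{5.2}$$

For balanced $s$, call $x$ an *$s$-center* of $z$ if
$$\sigma(x)=s,\qquad\operatorname{supp}(z+x)\subseteq D(s),\qquad|z+x|\le\alpha m/2.$$
Two $s$-centers of $z$ differ by a vector in $\ker H$ of weight at most $\alpha m$, so they coincide by Lemma 5.2(1).

On block $(s,D(s))$, let $\varphi$ output the $s$-center of $z$ when it exists. All other outputs of $\varphi$ are zero. The world $K+\varphi$ is a graph function of the DAG in which every root points to every block node.

**The world is far from compliant.** Fix a compliant $g$ and all inputs other than $z$. Partition the points $z$ with balanced $s=\sigma(z)$ according to $s$ and the coordinates of $z$ outside $D(s)$. Each class is a coset of the kernel of an $m\times2m$ matrix, so it has at least $2^m$ points.

On such a class, block $(s,D(s))$ is constant in both $K$ and $g$, while in $\varphi$ it equals $z$. Hence $K+\varphi$ agrees with $g$ on at most one point of the class. By (5.1) and Markov's inequality, with probability $1-o(1)$ at most a $1/200$ fraction of the points $z$ have unbalanced $\sigma(z)$. In that event, $\operatorname{dist}(K+\varphi)\ge0.99$ for large $m$.

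**Conflicts are hard to find.** Fix two inputs with root values $z$ and $z'$, and let $T=\operatorname{supp}(z+z')$. Suppose that they conflict and that $\sigma(z)$ and $\sigma(z')$ are balanced.

The conflict occurs in a block $(s,D(s))$ with $T\subseteq D(s)$. After possibly exchanging $z$ and $z'$, some $x$ is an $s$-center of $z$ but not of $z'$. Since $z'+x$ is supported in $D(s)$, we have $|z'+x|>\alpha m/2$.

Put $w=z+x$. Every column in $D(s)$ is supported in $\operatorname{supp}s$, so
$$|\sigma(z)|=|s+Hw|=|s|-|Hw|.$$
Both $s$ and $\sigma(z)$ are balanced. Therefore $|w|\le|Hw|\le2\eta m$. It follows that $s$ is within distance $2\eta m$ of $\sigma(z)$, and that
$$|T|\ge|z'+x|-|w|>\alpha m/4.$$

Given $b$, at most $2\cdot2^{\alpha m/8}$ vectors $s$ lie that close to $\sigma(z)$ or $\sigma(z')$. By (5.1) and (5.2), the two fixed inputs conflict with probability at most
$$4e^{-2\eta^2m}+2\cdot2^{-\alpha m/8}=2^{-\Omega(m)}.$$

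The inputs chosen while interacting with $K$ are independent of $\varphi$. Lemma 5.1 now gives $1/3-o(1)\le Q^22^{-\Omega(m)}$, so $Q\ge2^{\Omega(d)}$. ∎

## 6 Backward Direction: Edge Coverage Implies Falsifiability

Fix a world $F$ and an oracle $\nu$ with score at least $1/\tau$.

If different outputs failed on disjoint sets of runs, we could analyze them separately and add the results. If they all failed together, we could analyze just one. To handle arbitrary overlaps, we share one unit of blame equally among the outputs that fail in each run. We show that this blame is rarely concentrated on very small sets, and then that diffuse blame forces rejections.

### 6.1 Sharing Blame Among Outputs

Define
$$g_v=\inf\{r\in\mathbb Q:\ M_{R_v}\mathbf 1[F_v\le r]\ge1/2\}.$$
This least conditional median is finite and measurable, and it depends only on $S_v$.

Each output contributes two events, $\{F_v>g_v\}$ and $\{F_v<g_v\}$. List all these events as $(B_j)$. For an event belonging to $v$, put $R_j=R_v$ and $\Pi_j=M_{R_v}$. By the definition of a median,
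$$\Pi_j\mathbf 1_{B_j}\le1/2.\tag{6.1}$$
Let $\delta=\mu(\bigcup_jB_j)=\mu\{F\ne g\}$. We may assume $\delta>0$.

For $T\subseteq I$, the *$T$-view* of $\omega$ is the set $\{j:T\subseteq R_j,\ \omega\in B_j\}$. Let $\rho_T$ be the probability that redrawing $T$ changes the $T$-view, and let $\rho=\sum_T\nu(T)\rho_T$. The median of a watched output cannot change, so a change of view causes a rejection. Thus $\rho\le\operatorname{rej}_\nu(F)$, and it suffices to prove
$$\delta\le e^{18\tau}\rho.\tag{6.2}$$

Let $N=\sum_j\mathbf 1_{B_j}$. The *blame* of $j$ is $h_j=\mathbf 1_{B_j}/N$, taken to be zero where $N=0$. Then
$$\sum_jh_j\le1,\qquad\sum_j\mathbb Eh_j=\delta.\tag{6.3}$$

For each $j$, the weights $\nu(T)$ with $T\subseteq R_j$ satisfy (2.1) on $R_j$. We can therefore use the lemmas of Section 2.2 after fixing the inputs outside $R_j$.

### 6.2 Blame Is Rarely Concentrated

For $\Delta>0$, define
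$$\Lambda_T(h)=\mathbb E\Big[h\,\min\Big\{\Delta,\ \log^+\frac h{M_Th}\Big\}\Big].$$
This measures how much $h$ drops when the coordinates in $T$ are averaged. The cap at $\Delta$ prevents rare changes of view from contributing an unbounded amount. We first prove a version of Shearer's inequality that respects the cap.

**Lemma 6.1.** *Under (2.1), every bounded $h\ge0$ satisfies*
$$\frac\Delta\tau\,\mathbb E\big[h\,\mathbf 1[h>e^\Delta\mathbb Eh]\big]\le\sum_T\nu(T)\Lambda_T(h)+\frac3e\,\mathbb Eh.$$

*Proof.* By homogeneity, assume $\mathbb Eh=1$. Let $w=\Delta/\log h$ where $h>e^\Delta$, and let $w=0$ elsewhere. Then $0\le w\le1$. Put $\tilde h=wh$. We repeatedly use $x\log(1/x)\le1/e$.

Since $\mathbb E\tilde h\le1$,
$$\operatorname{Ent}\tilde h\ge\mathbb E[hw\log h]+\mathbb E[hw\log w]\ge\Delta\,\mathbb E\big[h\,\mathbf 1[h>e^\Delta]\big]-\frac1e.\tag{6.4}$$

For each $T$, the inequality $\tilde h\le h$ gives
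$$\mathbb E\Big[\tilde h\log\frac{\tilde h}{M_T\tilde h}\Big]\le\mathbb E\Big[hw\log\frac h{M_Th}\Big]+\mathbb E\Big[\tilde h\log\frac{M_Th}{M_T\tilde h}\Big].$$
The last logarithm does not depend on the coordinates in $T$, so its factor $\tilde h$ may be replaced by $M_T\tilde h$. That term is then at most $\mathbb E[M_Th]/e=1/e$.

For the other term, $w\le1$ and $w\log h\le\Delta$ imply
$$w\log\frac h{M_Th}\le\min\Big\{\Delta,\log^+\frac h{M_Th}\Big\}+\log^+\frac1{M_Th}.$$
Also,
$$\mathbb E\Big[h\log^+\frac1{M_Th}\Big]=\mathbb E\Big[M_Th\,\log^+\frac1{M_Th}\Big]\le\frac1e.$$
Together these bounds give
$$\mathbb E\Big[\tilde h\log\frac{\tilde h}{M_T\tilde h}\Big]\le\Lambda_T(h)+\frac2e.\tag{6.5}$$

Apply Lemma 2.2 to $\tilde h$, substitute (6.4) and (6.5), and divide by $\tau\ge1$. ∎

Next we bound the drops of all the blame functions together. The number of outputs does not enter this bound.

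**Lemma 6.2.** *For every $T\subseteq I$,*
$$\sum_{j:\,T\subseteq R_j}\Lambda_T(h_j)\le2\Delta\rho_T+2\delta.$$

*Proof.* Call $\omega$ *stable* if redrawing $T$ preserves its $T$-view with probability greater than $1/2$. The unstable points have measure at most $2\rho_T$. By (6.3) and the cap, they contribute at most $2\Delta\rho_T$.

Now fix the inputs outside $T$, and take probabilities over those in $T$. The stable points form a set $C$ and share one view. If $C$ or that view is empty, they contribute nothing. Otherwise, $\Pr[C]>1/2$ and $C\subseteq\bigcup_jB_j$. For $\omega\in C$, let
$$a(\omega)=\Pr_{\omega'}\big[\omega'\in C,\ N(\omega')\le N(\omega)\big].$$

For every $j$ in the common view, $h_j(\omega')\ge h_j(\omega)$ on the event in this definition. Hence $M_Th_j(\omega)\ge a(\omega)h_j(\omega)$. By (6.3), the stable points contribute at most $\mathbb E[\mathbf 1_C\log(1/a)]$.

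The set $\{\omega\in C:a(\omega)\le r\}$ has probability at most $r$. Indeed, if it is nonempty, its probability equals $a$ at a point of the set where $N$ is largest. Consequently,
$$\mathbb E[\mathbf 1_C\log(1/a)]\le\int_0^\infty e^{-x}\,dx=1<2\Pr[C]\le2\Pr\Big[\bigcup_jB_j\Big].$$
Averaging over the inputs outside $T$ bounds the stable contribution by $2\delta$. ∎

Set $\Delta=13\tau$, and define the *diffuse part* of the blame by
$$\ell_j=h_j\,\mathbf 1[h_j\le e^\Delta\Pi_jh_j].$$
Apply Lemma 6.1 to $h_j$ for each setting of the inputs outside $R_j$. Average over these settings, sum over $j$, and use Lemma 6.2. The result is
$$13\sum_j\mathbb E[h_j-\ell_j]\le26\tau\rho+\Big(2+\frac3e\Big)\delta.$$
Thus $\sum_j\mathbb E[h_j-\ell_j]\le2\tau\rho+\delta/4$.

If $\rho\ge\delta/(8\tau)$, then (6.2) already holds. We may therefore assume the opposite, in which case
$$\sum_j\mathbb E\ell_j\ge\delta/2.\tag{6.6}$$

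### 6.3 Diffuse Blame Forces Rejections

Let $t=\tau\log4$, and put
$$L_j=\sum_{T\subseteq R_j}\nu(T)(M_T-\mathrm{Id}),\qquad u_j=e^{tL_j}\mathbf 1_{\Omega\setminus B_j}.$$
Thus $u_j$ is the probability of ending outside $B_j$ after a random sequence of perturbations that all watch $j$. We bound $\sum_j\mathbb E[h_ju_j]$ from both sides.

**Lower bound.** By (6.1) and Lemma 2.3, $\Pi_j(1/u_j)\le4$. Since $\ell_j\le e^\Delta\Pi_jh_j$,
$$\sum_j\mathbb E[\ell_j/u_j]\le e^\Delta\sum_j\mathbb E\big[\Pi_jh_j\cdot\Pi_j(1/u_j)\big]\le4e^\Delta\delta.$$
The Cauchy–Schwarz inequality and (6.6) give
$$\sum_j\mathbb E[h_ju_j]\ \ge\ \sum_j\mathbb E[\ell_ju_j]\ \ge\ \frac{(\delta/2)^2}{4e^\Delta\delta}=\frac{\delta}{16e^\Delta}.\tag{6.7}$$

**Upper bound.** Consider one random walk, common to all $j$. Draw $\omega_0\sim\mu$ and independent sets $T_1,T_2,\ldots\sim\nu$. Obtain $\omega_k$ from $\omega_{k-1}$ by redrawing $T_k$. Every step has the law of the paired oracle, so it changes the corresponding view with probability $\rho$.

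With $p_j=\nu\{T:T\subseteq R_j\}$, we have
$$e^{tL_j}=e^{-tp_j}\sum_{k\ge0}\frac{t^k}{k!}\Big(\sum_{T\subseteq R_j}\nu(T)M_T\Big)^k.$$
Dropping the factor $e^{-tp_j}\le1$ yields
$$\sum_j\mathbb E[h_ju_j]\le\sum_{k\ge0}\frac{t^k}{k!}\,\mathbb E\Big[\sum_jh_j(\omega_0)\,\mathbf 1[T_1,\dots,T_k\subseteq R_j,\ \omega_k\notin B_j]\Big].$$
The inner sum is at most $1$ by (6.3). If it is positive, the walk leaves some $B_j$ while watching $j$, so one of its $k$ steps changes the view. Its expectation is therefore at most $k\rho$. Hence
$$\sum_j\mathbb E[h_ju_j]\le te^t\rho.\tag{6.8}$$

*Proof of Theorem 3.5.* Combining (6.7) and (6.8) gives
$$\delta\le(16\log4)\,\tau\,4^\tau e^{13\tau}\rho\le e^{18\tau}\rho.$$
The last step uses $(16\log4)\tau\le e^{3.2\tau}$ for $\tau\ge1$ and $\log4<1.4$. This proves (6.2). ∎

*Proof of the upper bound in Theorem 3.6.* Take an oracle of optimal score $1/\tau$ and repeat it $\lceil2e^{18\tau}/\varepsilon\rceil$ times. A compliant world always passes. By Theorem 3.5, a world at distance at least $\varepsilon$ passes with probability at most $e^{-2}<1/3$. ∎

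## 7 Related Work

We build on the semantics and test oracles of Zhang et al. [27], and the question of completeness in a single world is theirs. Garrabrant et al. [12] characterize the independences that a given function has under all product laws. Their result concerns exact properties of a known function, whereas ours concerns what a few runs reveal about an unknown one.

### 7.1 Agreement Testing

The closest results come from probabilistically checkable proofs. Direct product testing, introduced by Goldreich and Safra [14], corresponds to the policy $S_v=\{v\}$. Dinur and Steurer [11] obtained agreement on all outputs with no loss in their number, and Dinur and Golubev [9] give a version for general finite product domains.

Dinur, Filmus, and Harsha [8] extended this conclusion to local functions on the subsets of size at most $d$ of a random set. Their constant depends on $d$, and their proof uses induction on $d$ and a hypergraph pruning lemma. For fixed $d$, the consequence of Corollary 4.1(1) is a product-space counterpart of their theorem. Other work treats high-dimensional expanders and further structured set systems [6, 7, 20], which our theorem does not cover.

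To our knowledge, no earlier theorem handles arbitrary permitted sets and arbitrary perturbation laws on a product space, or characterizes the policies testable with a bounded number of runs.

Several of our tools have precedents. Reverse hypercontractivity was used for agreement tests in [7, 10], and its derivation from an entropy inequality is due to Mossel, Oleszkiewicz, and Sen [22]. The weights $1/N$ are those of the Karp–Luby estimator for a union [19]. The new step is to control these weights through Lemmas 6.1 and 6.2, which replaces induction on arity. Lemma 5.2 uses the standard unique-neighbor argument for expander codes [26]. The plan of hiding violations behind sparse cuts in subcubes was suggested by the routing counterexamples of Briët et al. [2].

### 7.2 Statistical Testing of Causal Models

Canonne et al. [3] test Bayesian networks from samples. Acharya et al. [1] test causal models with $O(\log n)$ interventions and $\tilde O(n/\varepsilon^2)$ samples per intervention. They assume that the world obeys a known graph with bounded in-degree and bounded confounded components. Orchard, Faller, and Janzing [23] study falsification through outlier events. Our bounds are independent of $n$ because we use the stronger access assumed in [27], under which chosen unobserved terms can be held fixed. The added check in Section 4.2 is a form of self-correction, as used in distribution-free testing [15].

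### 7.3 Program Testing and Information-Flow Security

Compliance with a policy is a form of noninterference [13], and Hriţcu et al. [17] showed that random pairs of runs find violations of noninterference in practice. The coupling effect was proposed in [5] and later analyzed for randomly chosen faulty functions [16]. Theorem 3.5 is a worst-case statement of it for information-flow policies. Theorem 3.7 shows that complicated faults can nevertheless be exponentially harder to find than simple ones.

## 8 Limitations and Future Work

Our results determine which families of diagrams admit complete tests of bounded size under idealized experimental control. That control is available in simulators and programs, and only approximately in a laboratory. The constants are far too large for practical use, and the proofs have not been mechanized. Several questions remain.

- The oracles compare measurements for exact equality. Continuous values are allowed, but measurement error is not.
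- The inputs are independent. On a finite space, the proof of Theorem 3.5 uses independence only through Lemma 2.2. It therefore extends to conditional resampling under any joint law for which that inequality holds after fixing each permitted set. It would be useful to know when this covers the indirect repairs of [27], which act through ancestors.
- Corollary 4.2 needs bounded in-degree and a finite value set to give a bounded cost. We have not classified the diagrams whose unmanipulated behavior can be certified with boundedly many runs.
- The cover number determines whether the cost is bounded, but it leaves an exponential range for an individual diagram. A finer graph parameter might determine that cost up to a polynomial.

## A Proofs of the Product-Space Inequalities

*Proof of Lemma 2.2.* Normalize $\mathbb Eh=1$, let $P$ be the law with density $h$, and order $R$. For $J\subseteq R\setminus\{i\}$, let $d_i(J)$ be the expected relative entropy of $P(\omega_i\in\cdot\mid\omega_J)$ with respect to the reference law of coordinate $i$. By convexity of relative entropy, $d_i(J)$ is nondecreasing in $J$. The chain rule gives
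$$\operatorname{Ent}h=\sum_{i\in R}d_i(\{k:k<i\})$$
and
$$\mathbb E\Big[h\log\frac h{M_Th}\Big]=\sum_{i\in T}d_i\big((R\setminus T)\cup\{k:k<i\}\big)\ge\sum_{i\in T}d_i(\{k:k<i\}).$$
Multiply by $\nu(T)$, sum over $T$, and use (2.1). ∎

*Proof of Lemma 2.3.* The operator $L$ is bounded and generates a Markov semigroup. For bounded $\phi$ and $\psi$, put
$$\mathcal D(\phi,\psi)=-\mathbb E[\phi L\psi]=\frac12\sum_T\nu(T)\,\mathbb E\big[(\phi(\omega)-\phi(\omega'))(\psi(\omega)-\psi(\omega'))\big],$$
where $\omega'$ is obtained by redrawing $T$. If $\phi$ is positive and bounded away from zero, Jensen's inequality gives $\log M_T\phi\ge M_T\log\phi$. Lemma 2.2 then yields
$$\operatorname{Ent}\phi\le\tau\,\mathcal D(\phi,\log\phi).\tag{A.1}$$

For $a>b>0$, the function $\kappa(r)=\int_b^ax^{r-1}\,dx$ is log-convex. Hence $\kappa(p-1)\kappa(1)\ge\kappa(p)\kappa(0)$ for $p<1$. For $p\ne0$, this says
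$$-(a^{p-1}-b^{p-1})(a-b)\ge\frac{1-p}{p^2}(a^p-b^p)(\log a^p-\log b^p).$$
Let $u$ be positive, bounded, and bounded away from zero. Averaging the last inequality and applying (A.1) gives
$$\mathbb E[u^{p-1}Lu]\ge\frac{1-p}{\tau p^2}\operatorname{Ent}(u^p).\tag{A.2}$$

Fix $\zeta>0$, and set
$$u_s=e^{sL}(\mathbf 1_C+\zeta),\qquad p(s)=1-\tfrac12e^{s/\tau},\qquad\Phi(s)=\frac1{p(s)}\log\mathbb E\big[u_s^{p(s)}\big].$$
We have $\zeta\le u_s\le1+\zeta$, so $\Phi$ extends continuously to the point where $p=0$. Elsewhere, $p'=-(1-p)/\tau$ and (A.2) give
$$\Phi'(s)=\frac1{\mathbb E[u_s^p]}\Big(\frac{p'}{p^2}\operatorname{Ent}(u_s^p)+\mathbb E[u_s^{p-1}Lu_s]\Big)\ge0.$$
Since $p(0)=1/2$ and $p(t)=-1$,
$$-\log\mathbb E[1/u_t]\ge2\log\mathbb E\sqrt{\mathbf 1_C+\zeta}\ge-\log4.$$
Let $\zeta\downarrow0$ and apply monotone convergence. ∎

## B Existence of the Matrix

*Proof of Lemma 5.2.* Choose the columns independently. Each is the sum of five independent, uniformly random unit vectors.

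For (1), fix $k\le\alpha m$ columns. If their $5k$ draws hit at least $3k$ distinct rows, then at least $k$ rows are hit exactly once. The sum of the columns then has weight at least $k$.

Otherwise, at least $2k$ draws repeat an earlier row. Each draw does so with conditional probability at most $5k/m$. The probability that some set of $k$ columns fails is therefore at most
$$\binom nk2^{5k}\Big(\frac{5k}m\Big)^{2k}\le\Big(8\cdot10^6\,e\,\frac km\Big)^k\le4^{-k}.$$
Summing over $k\ge1$ shows that (1) fails with probability at most $1/3$.

For (2), fix $s$ with $|s|\ge m/3$. Each column has all five draws in $\operatorname{supp}s$ with probability at least $3^{-5}$. The number of such columns is binomial with mean at least $41m$. By the Chernoff bound, it is below $4m$ with probability at most $e^{-5m}$. A union bound over $s$ shows that (2) fails with probability at most $2^me^{-5m}$.

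For large $m$, both properties hold with positive probability. ∎
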